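# Credal Chain Marginals are Additively Approximable up to √(log n / log log n) States, and No Further if CNF Satisfiability is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Updating an extensively specified credal network admits a fully polynomial-time approximation scheme when the treewidth and the number of states per variable are bounded. We ask how far the bound on the states can be relaxed. For a chain with $n$ variables, $k$ states per variable and no evidence, we show that upper and lower marginals can be approximated within any fixed additive error in time $2^{O(k^2\log k)}$ times a polynomial of absolute degree. Our main result is a matching lower bound: if satisfiability of CNF formulas with polynomially many clauses takes time exponential in the number of variables, then a factor $2^{\Omega(k^2\log k)}$ is necessary for every fixed error below $1/2$. Under that hypothesis, polynomial time is therefore possible up to $k=O(\sqrt{\log n/\log\log n})$ and at no faster rate of growth. Under the same hypothesis, the bound on $k$ cannot tend to infinity at all if we ask for multiplicative error, allow arbitrarily unlikely evidence, or replace chains by polytrees.

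*Keywords:* Credal networks, approximation scheme, lower bounds, imprecise Markov chains, coin problem.

## 1. Introduction

A credal network [9] describes a set of Bayesian networks that share one graph. In the *extensive* specification, each variable comes with a finite list of conditional probability tables. Under strong independence, inference amounts to choosing one table per variable so as to maximize or minimize a probability.

Exact inference is NP-hard already in trees with at most three states per variable [13]. Approximate inference is NP-hard at bounded treewidth when the number of states is unrestricted [6]. Between these results lies the theorem of Mauá, de Campos and Zaffalon [14], who gave a fully polynomial-time approximation scheme (FPTAS) for networks of bounded treewidth and bounded number of states. On a chain with $k$ states per variable and input size $b$, their scheme takes time $(b/\epsilon)^{O(k)}$.

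Mauá et al. regard the bound on $k$ as necessary. However, NP-hardness for unrestricted $k$ says nothing about slowly growing $k$, and their running time bound is superpolynomial as soon as $k$ tends to infinity. Bodlaender et al. [2] study the parameterized complexity of inference in precise networks. We know of no published result that locates the point at which approximate credal inference becomes hard.

In this paper we locate that point for chains. Consider approximating the upper marginal of the last variable within a fixed additive error $\epsilon<1/2$. We show that a chain with $k$ states can test the satisfiability of a formula with $\Theta(k^2\log k)$ variables (Section 4). Suppose that satisfiability with polynomially many clauses is exponentially hard, which we call Hypothesis A. Then no algorithm runs in time $2^{o(k^2\log k)}b^{O(1)}$. We go on to give an unconditional algorithm with running time $2^{O(k^2\log k)}\epsilon^{-O(k)}b^{O(1)}$ (Section 5). It extends to evidence that is not too unlikely, whereas under Hypothesis A four neighboring problems allow no growth of $k$ (Section 6). Table 1 collects the results.

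| graph | evidence | error | polynomial time | not polynomial under Hypothesis A |
|---|---|---|---|---|
| chain | none | additive, fixed $\epsilon<1/2$ | $k=O\big(\sqrt{\log n/\log\log n}\big)$ | $k=\omega\big(\sqrt{\log n/\log\log n}\big)$ |
| chain | none | additive $1/n$ | $k=O(1)$ [14] | $k=\omega(1)$ |
| chain | none | factor 2 | $k=O(1)$ [14] | $k=\omega(1)$ |
| chain | one variable | additive $1/3$ | $k=O(1)$ [14] | $k=\omega(1)$ |
| polytree, in-degree 2 | none | additive $1/3$ | $k=O(1)$ [14] | $k=\omega(1)$ |

Table 1: Number of states $k$ for which approximate inference on $n$ variables is tractable. Entries without a citation are proved here.

The quadratic exponent arises because states can be used in two ways. Some act as registers, which store numbers as probabilities. Others form the levels of an amplifier, and each level makes about $\log k$ more bits of *every* register visible in the answer. The state costs of the two uses add, while their benefits multiply. The algorithm matches this count by showing that only $O(k)$ features of a $k\times k$ table need to be known accurately.

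Several ingredients come from earlier work. Our amplifier is the AND–OR construction for approximate majority [1, 18], whose use in narrow branching programs appears in work on the coin problem [4, 17]. The sensitivity bound in Section 2 adapts the collision argument of that literature [4, 7, 17] to arbitrary stochastic matrices, and the quantity it bounds is essentially the weight of Braverman et al. [3]. Testing equality through a squared difference, and amplifying weak tests by repetition, are classical devices for probabilistic automata [8, 15]. Keeping one representative per cell of a grid is the method of [14]. Our contributions are the reduction that attains $k^2\log k$ and the pruning rule that matches it.

We first present the probabilistic tool and the hardness assumptions (Section 2), and then define the inference problem (Section 3). The results follow in Sections 4 to 6, and Section 7 lists open questions.

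## 2. Background

In this section we bound the effect of small relative changes to the tables of a Markov chain, and state the assumptions behind our lower bounds.

### 2.1. Tables

Logarithms are in base two. A *table* is a row-stochastic matrix, and a probability mass function is a row vector. Absolute values and inequalities of matrices are entrywise. The vector $\mathbf 1_y$ is the unit mass at state $y$. We use the total variation distance
$$\|v-v'\|\triangleq\max_f|vf-v'f|,$$
where $f$ ranges over column vectors with entries in $[0,1]$.

### 2.2. Sensitivity of Markov Chains

Fix $n\ge2$, and let
$$r\triangleq2\lceil\log n\rceil+1,\qquad \Lambda_k\triangleq(6r)^{k-1}.$$
Consider a Markov chain $Y_0,\dots,Y_t$ with $t\le n$ and tables $A_1,\dots,A_t$, and a function $f$ from the final states to $[0,1]$. Put $f_i\triangleq A_{i+1}\cdots A_tf$. Then $Z_i\triangleq f_i(Y_i)$ is a martingale. Its *variation* is $\sum_{i=1}^t\mathrm E|Z_i-Z_{i-1}|$.

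**Lemma 1.** *If every $Y_i$ has at most $k$ states, then the variation is at most $\Lambda_k$.*

*Proof.* Let $V_k$ be the supremum of the variation over all such chains and functions. Clearly $V_1=0$. We show that $V_k\le2r(V_{k-1}+2)$ for $k\ge2$, which gives the result by induction.

The variation is linear in the law of $Y_0$, so we may assume that $Y_0$ is constant. By adding unreachable states, we may assume that there are exactly $k$ states at every time. Number the states at time $i$ by $1,\dots,k$ in nondecreasing order of $f_i$. For $u\in(0,1]$, let $F_i^u(x)$ be the least $y$ with $\sum_{y'\le y}A_i(x,y')\ge u$. This is nondecreasing in $u$.

For each $i$, independently draw two uniform numbers in $(0,1]$ and a fair sign $\sigma_i$. Let $F_i^+$ and $F_i^-$ be the maps given by the larger and the smaller number. Setting $Y_i=F_i^{\sigma_i}(Y_{i-1})$ realizes the chain, and
$$\mathrm E[\sigma_if(Y_t)]=\tfrac12\,\mathrm E\big[f_i(F_i^+(Y_{i-1}))-f_i(F_i^-(Y_{i-1}))\big].$$
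Given $Y_{i-1}$, the difference on the right is the distance between two independent copies of $Z_i$, each of mean $Z_{i-1}$. By Jensen's inequality its expectation is at least $\mathrm E|Z_i-Z_{i-1}|$. Hence the variation is at most
$$2\sum_{i=1}^t\mathrm E[\sigma_if(Y_t)].\tag{1}$$

Now fix all the uniform numbers, so that only the signs are random. Call $i$ *active* if $F_i^+\ne F_i^-$. The other indices contribute zero to (1). For an active $i$, the maps satisfy $F_i^-\le F_i^+$ and differ somewhere, so their values have different sums. Thus at least one of them is not a permutation.

List the active indices in increasing order, and split them into $r$ classes by their position modulo $r$. Consider one class $j_1<\dots<j_s$. There are $r-1$ active indices strictly between $j_a$ and $j_{a+1}$. Call the signs outside the class *good* if, for every $a<s$, they select a non-injective map at some time $\ell_a$ between $j_a$ and $j_{a+1}$. They fail to be good with probability at most $n2^{-(r-1)}\le1/n$. That case contributes at most $1$ to $\sum_a\mathrm E[\sigma_{j_a}f(Y_t)]$.

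Fix good signs outside the class. Then $Y_0,Y_{\ell_1},\dots,Y_{\ell_{s-1}}$ is a Markov chain with at most $k-1$ states at each time, and its $a$th step is driven by $\sigma_{j_a}$ alone. Let $Z'_a$ be the conditional expectation of $f(Y_t)$ after that step. For $a<s$, the sign $\sigma_{j_a}$ is independent of $Z'_{a-1}$, so
$$\mathrm E[\sigma_{j_a}f(Y_t)]=\mathrm E[\sigma_{j_a}(Z'_a-Z'_{a-1})]\le\mathrm E|Z'_a-Z'_{a-1}|.$$
These terms add up to at most $V_{k-1}$, and the term $a=s$ is at most $1$. Each of the $r$ classes therefore contributes at most $V_{k-1}+2$ to the sum in (1). □

**Proposition 2.** *Let $t\le n$ and $\delta\le1/2$. If the $k\times k$ tables $A_i,B_i$ satisfy $|B_i-A_i|\le\delta A_i$ for $i=1,\dots,t$, then for every mass function $v$,*
$$\|vA_1\cdots A_t-vB_1\cdots B_t\|\le2\delta\Lambda_k.$$

*Proof.* For $\theta\in[0,1]$ let $C_i=(1-\theta)A_i+\theta B_i$, so that $|B_i-A_i|\le2\delta C_i$. Fix $f$, and put $v_i=vC_1\cdots C_i$ and $f_i=C_{i+1}\cdots C_tf$. The rows of $B_i-A_i$ sum to zero, and so
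$$\frac{d}{d\theta}\,vC_1\cdots C_tf=\sum_i\sum_{x,y}v_{i-1}(x)\,(B_i-A_i)(x,y)\,\big(f_i(y)-f_{i-1}(x)\big).$$
In absolute value this is at most $2\delta$ times the variation for the tables $C_i$. Apply Lemma 1 and integrate over $\theta$. □

### 2.3. Hardness Assumptions

Each conditional result below uses one of the following two hypotheses. Clauses may have any width.

**Hypothesis A.** There are constants $a,\zeta>0$ such that satisfiability of CNF formulas with $N$ variables and at most $N^a$ clauses cannot be decided in time $O(2^{\zeta N})$.

**Hypothesis B** (the Satisfiability Hypothesis of Stearns and Hunt [16]). There is no $\theta>0$ such that satisfiability of CNF formulas of length $N$ can be decided in time $O(2^{N^{1-\theta}})$.

We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [5, 12]). As far as we know, the new algorithms contradict neither hypothesis above. Hypothesis B is the replacement proposed in [5].

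## 3. Credal Chains

In this section we define the models and the inferences that we study.

### 3.1. Definitions

An *extensively specified credal network* is a directed acyclic graph on variables $X_1,\dots,X_n$, together with a finite nonempty set $K_i$ of rational conditional probability tables for each $X_i$. A *selection* picks one table from each $K_i$ and so determines a Bayesian network. The *strong extension* is the convex hull of the resulting joint mass functions. We write $k\ge2$ for the maximum number of states of a variable and $b$ for the size of the input in bits.

A *credal chain* has the graph $X_1\to\cdots\to X_n$. It can be made longer without changing its last marginal by appending variables with identity tables. We call this *padding*.

### 3.2. Belief Updating

Let $\mathbf q$ be a state of a query variable, and let $\mathbf e$ be evidence that has positive probability under every selection. The upper probability $\overline p(\mathbf q|\mathbf e)$ is the maximum of $p(\mathbf q|\mathbf e)$ over the strong extension, and it is attained at a selection [14, Section 3.2]. The lower probability is the minimum. An *additive $\epsilon$-approximation* is a number within $\epsilon$ of the true value.

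The *marginal problem* asks for $\overline p(X_n=\mathbf q)$ in a credal chain without evidence.

## 4. Lower Bound

In this section we encode a formula in a narrow chain whose marginal depends only slightly on satisfiability, and then amplify the dependence.

A *trial* is a credal chain whose first variable has one state, whose last variable has the two states *success* and *failure*, and which has at most two tables per variable. Its *value* is the upper probability of success. Its *width* is the maximum number of states of a variable.

**Lemma 3.** *Let $\varphi$ be a CNF formula with at most $dw$ variables and $m$ nonempty clauses, and let*
$$g\triangleq\frac1{2d(d+m)4^w}.$$
*In time polynomial in $d$, $m$ and $2^w$ we can build a trial of width at most $8d+4$ whose value is $1/2$ if $\varphi$ is satisfiable, and at most $1/2-g$ otherwise.*

*Proof.* Split the variables into $d$ blocks of $w$ bits. We identify an assignment to block $i$ with a multiple of $2^{-w}$ in $[0,1)$, held in *register* $i$. All registers start at zero. An *instruction* $(i,a,a')$ claims that register $i$ holds $a$, and then overwrites it with $a'$ whether or not the claim is true.

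We form $t=d+m$ lists of instructions. For $i\le d$, list $i$ contains all instructions $(i,0,a)$. Each remaining list belongs to a clause. It contains all instructions $(i,a,a)$ such that assigning $a$ to block $i$ makes a literal of that clause true. A *run* executes one instruction from each list, in order. Then $\varphi$ is satisfiable if and only if some run makes only true claims.

The chain has two absorbing states, success and failure, and states $(i,s,s')$ with $1\le i\le d$ and $s,s'\in\{0,1\}$. From its initial state it moves to $(i,0,0)$ with $i$ uniform. It then makes one step for each list. Step $j$ has one table for each instruction $(i,a,a')$ of list $j$, which acts on a state $(i',s,s')$ as follows.

(i) With probability $1/(t-j+1)$ the chain stops, that is, it moves to success or failure. The probability of success is $\big(1-(s-a)(s'-a)\big)/2$ if $i'=i$, and $1/2$ otherwise.

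(ii) If the chain does not stop and $i'=i$, then $s$ and $s'$ are redrawn as independent bits of mean $a'$. If it does not stop and $i'\ne i$, the state is unchanged.

Selections correspond to runs. Fix a run whose $j$th instruction is $(i_j,a_j,a'_j)$, and let $c_j$ be the actual content of register $i_j$ just before that instruction. The stopping step is uniform on $\{1,\dots,t\}$ and independent of the register drawn at the start. Given that these are $j$ and $i_j$, the bits $s,s'$ are independent with mean $c_j$. Therefore
$$p(\text{success})=\frac12-\frac1{2dt}\sum_{j=1}^t(c_j-a_j)^2.$$
This is $1/2$ if all claims are true, and at most $1/2-g$ otherwise.

This chain has width $4d+2$, and it remains to reduce the number of tables. Replace a step with tables $A^1,\dots,A^c$ by $c$ steps that use a *waiting* copy of the source states and a *done* copy of the target states. Done states never move. The $h$th new step has two tables: one leaves the waiting states unchanged, and the other sends them to the done states according to $A^h$. The last step has only the second table. The possible products are exactly $A^1,\dots,A^c$, and the width at most doubles. □

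**Lemma 4.** *Given a trial with $n$ variables, width $k$ and value $p$, and an integer $u\ge1$, there are trials with $un+1$ variables, width at most $k+1$, and values $p^u$ and $1-(1-p)^u$.*

*Proof.* Place $u$ copies of the trial in sequence, and add one absorbing state. After each copy, success leads to the initial state of the next copy and failure leads to the added state. A last variable reports success if all copies succeeded. If the tables selected in copy $j$ give it success probability $p_j$, the new trial succeeds with probability $\prod_jp_j$. The copies have separate selections, so the maximum is $p^u$. Exchanging success and failure in the construction gives $1-\prod_j(1-p_j)$, whose maximum is $1-(1-p)^u$. □

For an integer $M\ge36$, define
$$\Phi_M(p)\triangleq\lambda\Big(1-(1-p^M)^{2^M}\Big),\qquad \lambda\triangleq\frac1{2\big(1-(1-2^{-M})^{2^M}\big)}.$$
The number $\lambda$ lies in $[1/2,1]$ and has $O(M2^M)$ bits. We can turn a trial of value $p$ into one of value $\Phi_M(p)$ by applying Lemma 4 twice and then retaining a success with probability $\lambda$. We call this a *stage*. A stage adds at most two to the width and multiplies the number of variables by $2^{O(M)}$.

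**Lemma 5.** *Let $0<g\le1/2$ and $D=\lceil2\log(1/g)/\log M\rceil$. The $D$-fold iterate of $\Phi_M$ fixes $1/2$ and maps $[0,1/2-g]$ into $[0,5/12]$.*

*Proof.* The function $\Phi_M$ is increasing, and it fixes $1/2$ by the choice of $\lambda$. Write $\Phi_M(p)=\psi((2p)^M)$, where $\psi(y)=\lambda\big(1-(1-y2^{-M})^{2^M}\big)$. On $[0,1]$,
$$\psi'(y)\ge\lambda(1-2^{-M})^{2^M-1}\ge\lambda/e\ge1/6.$$
For $0\le x\le1/2$ we have $1-(1-2x)^M\ge1-e^{-2Mx}\ge\min\{Mx,1/2\}$. Hence
$$\Phi_M(1/2-x)\le1/2-\min\{Mx/6,\;1/12\}.$$
After $D$ iterations the distance from $1/2$ is at least $\min\{(M/6)^Dg,1/12\}$. This equals $1/12$, because $M/6\ge\sqrt M$. □

We now balance the number of registers against the number of stages. The resulting reduction needs no hypothesis.

**Proposition 6.** *Fix $\eta>0$. A CNF formula with $N$ variables and at most $2^{\sqrt N}$ clauses can be transformed, in time $2^{O(N^{3/4})}$, into a trial of width $O(\sqrt{N/\log N})$ whose value is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

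*Proof.* We may assume that $N$ is large and that no clause is empty. Take
$$d=\big\lceil\sqrt{N/\log N}\,\big\rceil,\qquad w=\lceil N/d\rceil,\qquad M=\lceil N^{1/4}\rceil.$$
Lemma 3 gives a trial of size $2^{O(\sqrt{N\log N})}$ with $\log(1/g)=O(\sqrt{N\log N})$. Apply $D$ stages, where $D$ is as in Lemma 5, so that $D=O(\sqrt{N/\log N})$. The value is now $1/2$ in the satisfiable case and at most $5/12$ otherwise.

Use Lemma 4 twice more to apply the map $p\mapsto1-(1-p^s)^{s2^s}$. The value becomes at least $1-e^{-s}$ in the first case and at most $s(5/6)^s$ in the second. A constant $s$ depending on $\eta$ suffices.

The width is at most $8d+2D+6$. The number of variables is $2^{O(MD+\sqrt{N\log N})}=2^{O(N^{3/4})}$. The same bound holds for the length of every number and for the time needed to write the tables. □

**Theorem 7.** *Fix $\epsilon<1/2$, and consider additive $\epsilon$-approximation of the marginal problem in credal chains with at most two tables per variable.*

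*(a) Under Hypothesis A, there is $\alpha>0$ such that no algorithm runs in time $2^{\alpha k^2\log k}\,b^{O(1)}$.*

*(b) Under Hypothesis A, if $\kappa(n)/\sqrt{\log n/\log\log n}\to\infty$, then there is no polynomial-time algorithm for chains with $k\le\kappa(n)$.*

*(c) Under Hypothesis B, for every $\theta>0$, there is no algorithm with running time $2^{O(k^{2-\theta})}b^{O(1)}$, and no polynomial-time algorithm for chains with $k\le(\log n)^{1/2+\theta}$.*

*Proof.* Apply Proposition 6 with $\eta<1/2-\epsilon$. Comparing an approximation with $1/2$ then decides satisfiability.

(a) The trial has $k^2\log k\le CN$ for a constant $C$, and $b=2^{o(N)}$. The algorithm would decide satisfiability in time $2^{\alpha CN+o(N)}$. Choose $\alpha<\zeta/C$.

(b) Fix $\beta>0$ and pad the trial to $n=\lceil2^{\beta N}\rceil$ variables. Then $\sqrt{\log n/\log\log n}=\Theta(\sqrt{N/\log N})$, so $k\le\kappa(n)$ for large $N$. A polynomial-time algorithm would decide satisfiability in time $2^{O(\beta N)}$, where the implied constant does not depend on $\beta$. For small $\beta$ this contradicts Hypothesis A.

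(c) A formula of length $N$ has at most $N$ variables and at most $N$ clauses. The first algorithm would decide it in time $2^{O(N^{1-\theta/2}+N^{3/4})}$. For the second, choose $\beta\in(3/4,1)$ with $\beta(1/2+\theta)>1/2$ and pad to $n=2^{\lceil N^\beta\rceil}$. Then $k\le(\log n)^{1/2+\theta}$ for large $N$, and the formula is decided in time $2^{O(N^\beta)}$. Both bounds contradict Hypothesis B. □

A choice between two tables can be represented by an additional binary parent with a vacuous credal set. The theorem therefore also holds for separately specified polytrees in which the only imprecise variables are vacuous binary roots.

## 5. Approximation Scheme

In this section we show that the exponent in Theorem 7(a) is attained, up to a constant factor.

We multiply sets of tables along a balanced binary tree and prune after each multiplication. By Proposition 2, it is enough to know each table to relative accuracy $(\log n)^{-O(k)}$ when $\epsilon$ is fixed. Rounding all $k^2$ entries to this accuracy gives $(\log n)^{O(k^3)}$ cells, which is too many. We therefore ask less of a representative. It need not be close to the table it replaces, provided that a small relative change of it has the same effect on the mass function that actually arrives. The next lemma obtains this from $O(k)$ numbers.

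**Lemma 8.** *Let $0<\delta\le1/2$, let $H$ be a positive integer, and let $S$ be a finite set of rational $k\times k$ tables with all entries at least $2^{-H}$. There is a subset $S'\subseteq S$ of cardinality $(kH/\delta)^{O(k)}$ with the following property. For every $A\in S$ and every mass function $v$ with entries at least $2^{-H}$, there are $A'\in S'$ and a table $B$ such that*
$$|B-A'|\le\delta A'\qquad\text{and}\qquad vB=vA.$$
*The subset can be computed in time $(kH/\delta)^{O(k)}$ times a polynomial in the size of $S$.*

*Proof.* Let $\gamma$ be the largest power of two not exceeding $\delta/(5k^3)$, and define the grid
$$G\triangleq\{2^{-h}(1+j\gamma):h=0,\dots,H,\ \ j=0,\dots,1/\gamma-1\}.$$
For every $v$ as in the statement there is $u\in G^k$ with $u\le v\le(1+\gamma)u$.

We first attach a signature to each pair $(u,A)\in G^k\times S$, breaking all ties by a fixed rule. Let $\pi(x)$ be the position of a largest entry in row $x$ of $A$. Form a multigraph on the $k$ states with one edge for each pair $e=(x,y)$ such that $y\ne\pi(x)$. This edge joins $\pi(x)$ to $y$. Its weight and its direction vector are
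$$W(e)\triangleq u(x)A(x,y),\qquad d_e\triangleq\mathbf 1_y-\mathbf 1_{\pi(x)}.$$
The multigraph is connected. Let $T$ be a spanning tree of maximum weight.

Following the path in $T$ between the ends of an edge $e'$, we can write
$$d_{e'}=\sum_{e\in T}s(e,e')\,d_e,\qquad s(e,e')\in\{-1,0,1\}.$$
The coefficients depend only on $\pi$ and $T$. Since $T$ has maximum weight,
$$s(e,e')\ne0\quad\text{implies}\quad W(e')\le W(e).\tag{2}$$
Row $x$ of $A$ equals $\mathbf 1_{\pi(x)}+\sum_{y\ne\pi(x)}A(x,y)d_{(x,y)}$. Hence, for any row vector $v$,
$$vA=\sum_xv(x)\mathbf 1_{\pi(x)}+\sum_{e\in T}z_e(v,A)\,d_e,\qquad z_e(v,A)\triangleq\sum_{e'=(x,y)}s(e,e')\,v(x)A(x,y).\tag{3}$$

The *signature* of $(u,A)$ consists of $\pi$, $T$ and, for each $e\in T$, the two integers
$$h_e\triangleq\lfloor\log W(e)\rfloor\qquad\text{and}\qquad\big\lfloor z_e(u,A)/(\gamma2^{h_e})\big\rfloor.$$
The first integer lies between $-2H$ and $0$. By (2), $|z_e(u,A)|<2k^22^{h_e}$, so the second takes at most $4k^2/\gamma$ values. There are at most $k^k$ choices of $\pi$ and $k^{2k}$ choices of $T$. For each $u\in G^k$ and each signature that occurs with $u$, we put one table with that signature in $S'$. Thus
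$$|S'|\le\Big(\frac{H+1}\gamma\cdot k^3\cdot(2H+1)\cdot\frac{4k^2}\gamma\Big)^k=(kH/\delta)^{O(k)}.$$
Computing all the signatures takes the stated time.

Now let $A$ and $v$ be given. Choose $u\in G^k$ with $u\le v\le(1+\gamma)u$, and let $A'\in S'$ be the table kept for $u$ and the signature of $(u,A)$. By (2),
$$|z_e(v,A)-z_e(u,A)|\le\gamma k^2W(e)\le2\gamma k^22^{h_e}.$$
The same bound holds for $A'$, because $(u,A')$ has the same $\pi$, the same maximum-weight tree and the same $h_e$. Equality of signatures also gives $|z_e(u,A)-z_e(u,A')|\le\gamma2^{h_e}$. Consequently, for $e=(x,y)\in T$,
$$|z_e(v,A)-z_e(v,A')|\le5k^2\gamma2^{h_e}\le5k^2\gamma\,v(x)A'(x,y).\tag{4}$$

We obtain $B$ from $A'$ as follows. For each $e=(x,y)\in T$, add $\big(z_e(v,A)-z_e(v,A')\big)/v(x)$ to entry $(x,y)$, and subtract the same amount from entry $(x,\pi(x))$. Row sums are preserved, and (3) gives
$$vB-vA'=\sum_{e\in T}\big(z_e(v,A)-z_e(v,A')\big)d_e=vA-vA'.$$
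By (4), an entry $(x,y)$ with $y\ne\pi(x)$ changes by at most $5k^2\gamma A'(x,y)$. The entry $(x,\pi(x))$ is a largest one in its row of $A'$, and it absorbs fewer than $k$ such changes. Hence $|B-A'|\le5k^3\gamma A'\le\delta A'$. In particular, $B$ is nonnegative. □

We can now describe the procedure. Consider a credal chain and $0<\epsilon\le1/2$, which we may take to be a power of two. Give every variable exactly $k$ states by adding unreachable ones, and pad the chain so that $n=2^L$ with $L\ge1$. Write each mass function in $K_1$ as a table with identical rows. The marginal of $X_n$ under a selection is then $v_0A_1\cdots A_n$, where $v_0$ is uniform. Set
$$\tau\triangleq\frac\epsilon{4n},\qquad H\triangleq\lceil\log(k/\tau)\rceil,\qquad\delta\triangleq\frac\epsilon{4L\Lambda_k},$$
and let $U$ be the table with all entries $1/k$.

(i) For $i=1,\dots,n$, let $S_{0,i}\triangleq\{(1-\tau)A+\tau U:A\in K_i\}$.

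(ii) For $j=1,\dots,L$ and $i=1,\dots,2^{L-j}$, obtain $S_{j,i}$ by applying Lemma 8 to the set $\{CC':C\in S_{j-1,2i-1},\ C'\in S_{j-1,2i}\}$. With each table, record input tables from which it was formed.

(iii) Return the set $R$ of selections recorded for $S_{L,1}$.

**Theorem 9.** *For every selection of a credal chain, $R$ contains a selection whose marginal on $X_n$ is within total variation distance $\epsilon$ of it. Hence upper and lower marginals can be approximated within additive error $\epsilon$. The running time is at most*
$$(k/\epsilon)^{O(k)}(\log2n)^{O(k^2)}\,b^{O(1)}\ \le\ 2^{O(k^2\log k)}\,\epsilon^{-O(k)}\,b^{O(1)},$$
*where all implied constants are absolute. For fixed $\epsilon$, it is polynomial when $k=O(\sqrt{\log n/\log\log n})$.*

*Proof.* Tables do not increase total variation distance, so step (i) moves the final marginal of any selection by at most $n\tau=\epsilon/4$. After that step all entries are at least $\tau/k\ge2^{-H}$. The same is true of all products of these tables and of all marginals, including $v_0$. Lemma 8 therefore applies throughout.

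Consider any tables $C_i\in S_{j-1,i}$, one for each $i$. Put $t=2^{L-j}$, $A_i=C_{2i-1}C_{2i}$ and $v_i=v_0A_1\cdots A_i$. Lemma 8, applied to $A_i$ and $v_{i-1}$, gives $A'_i\in S_{j,i}$ and a table $B_i$ with $|B_i-A'_i|\le\delta A'_i$ and $v_{i-1}B_i=v_i$. These equalities are exact, so $v_0B_1\cdots B_t=v_t$. Proposition 2 yields
$$\|v_0A'_1\cdots A'_t-v_t\|\le2\delta\Lambda_k=\frac\epsilon{2L}.$$
Starting from any selection and passing through the $L$ levels, we reach a table of $S_{L,1}$ with total error at most $\epsilon/2$. Step (i) accounts for $\epsilon/4$ on the original selection and $\epsilon/4$ on the recorded one. This proves the first claim. Evaluating the selections in $R$ and taking the largest and smallest values gives the approximations.

Every table that is formed is a product of at most $n$ tables from step (i), so it can be stored exactly in a number of bits polynomial in $b$ and $\log(1/\epsilon)$. Since $H=O(Lk/\epsilon)$ and $1/\delta=(2L)^{O(k)}/\epsilon$, we have
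$$(kH/\delta)^{O(k)}=(k/\epsilon)^{O(k)}(2L)^{O(k^2)}.$$
Lemma 8 is applied $n-1$ times, which gives the first time bound. For the second, use $L^s\le s!\,e^L\le s^sn^2$ with $s=O(k^2)$. Finally, $k=O(\sqrt{\log n/\log\log n})$ implies $k^2\log k=O(\log n)$. □

## 6. Other Inferences

In this section we extend the scheme to posterior probabilities, and then show that its restrictions cannot be dropped under Hypothesis A.

Given a topological order $X_1,\dots,X_n$ of a network, its $i$th *frontier* is the set of variables among $X_1,\dots,X_i$ that have a child after $X_i$. Chains and hidden Markov models have orders in which every frontier contains at most one variable.

**Corollary 10.** *Consider a credal network with a given topological order in which every frontier has at most $K\ge2$ joint configurations. Suppose we are given $\rho>0$ such that $p(\mathbf e)\ge\rho$ under every selection. Then upper and lower posterior probabilities can be approximated within additive error $\epsilon$ in time $2^{O(K^2\log K)}(\epsilon\rho)^{-O(K)}b^{O(1)}$.*

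*Proof.* Build a chain whose $i$th variable holds the configuration of the $i$th frontier and two flags. One flag records whether all evidence so far has been matched, and the other whether the query variable has taken the value $\mathbf q$. Each table of $X_i$ determines one table for step $i$, and the chain has at most $4K$ states. Both $p(\mathbf q,\mathbf e)$ and $p(\mathbf e)$ are probabilities of events about its last variable. Apply Theorem 9 with error $\epsilon\rho/2$. For a selection $p$ and its representative $p'$,
$$|p(\mathbf q|\mathbf e)-p'(\mathbf q|\mathbf e)|\le\frac{|p(\mathbf q,\mathbf e)-p'(\mathbf q,\mathbf e)|+|p(\mathbf e)-p'(\mathbf e)|}{p(\mathbf e)}\le\epsilon.\qquad\square$$

The FPTAS of [14] solves each problem in the next theorem in polynomial time for fixed $k$.

**Theorem 11.** *Under Hypothesis A, there is $\alpha>0$ such that, for every sufficiently large fixed $k$, none of the following can be approximated in time $O(b^{\alpha k})$:*

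*(a) an upper marginal in a chain, within additive error $1/n$;*

*(b) an upper marginal in a chain, within a factor of $2$;*

*(c) an upper posterior in a chain with one observed variable, within additive error $1/3$;*

*(d) an upper marginal in a polytree of in-degree at most two, within additive error $1/3$.*

*In particular, none of them can be approximated in polynomial time for $k\le\kappa(n)$ if $\kappa(n)\to\infty$.*

*Proof.* Take a formula with $N$ variables and polynomially many clauses. Apply Lemma 3 with $d=\lfloor(k-6)/8\rfloor$ and $w=\lceil N/d\rceil$, and let $p$ be the value of the trial. Both the size of the trial and $1/g$ are at most $N^{O(1)}2^{O(N/k)}$.

(a) Pad the trial until $n>2/g$. An error of $1/n$ then distinguishes $p=1/2$ from $p\le1/2-g$.

(b) Let $u=\lceil2/g\rceil$, and use Lemma 4 to obtain a trial of value $p^u$. This value is $2^{-u}$ in the satisfiable case and at most $e^{-4}2^{-u}$ otherwise.

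(c) Put a uniform binary query variable in front of the trial of (b). In state $\mathbf q$ it starts the trial. Otherwise the chain waits in one additional state, and succeeds at the last step with probability $2^{-u-2}$. The evidence is success, which has positive probability under every selection. The upper posterior of $\mathbf q$ is $p^u/(p^u+2^{-u-2})$. It is $4/5$ in the satisfiable case and less than $0.08$ otherwise, and these values differ by more than $2/3$.

(d) In a polytree, Lemma 4 needs no additional state. We take disjoint copies and combine their last variables by deterministic binary AND or OR variables with two parents each. Apply $D=O(\log(1/g))$ stages with $M=36$ in this way, followed by the final amplification of Proposition 6 with $\eta=1/10$. Each stage multiplies the size by a constant, so the size grows by a factor $(1/g)^{O(1)}$ in all.

In every case the network has at most $k$ states per variable and is built in time $N^{O(1)}2^{CN/k}$, for an absolute constant $C$. An algorithm with running time $O(b^{\alpha k})$ would thus decide satisfiability in time $2^{C(\alpha+1/k)N+o(N)}$. For small $\alpha$ and large $k$, this contradicts Hypothesis A.

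For the last statement, a polynomial-time algorithm for $k\le\kappa(n)$ would, after padding by a constant number of variables, handle every fixed $k$ with the same degree. □

## 7. Conclusion

We studied how far the bound on the number of states in the FPTAS of Mauá, de Campos and Zaffalon can be relaxed. For marginals of chains with fixed additive error, the states can grow like $\sqrt{\log n/\log\log n}$. Under Hypothesis A this rate is optimal, and the dependence on $k$ is $2^{\Theta(k^2\log k)}$. Under Hypothesis B the exponent $1/2$ of $\log n$ is still optimal. For the multiplicative guarantee of the original scheme, Hypothesis A rules out every bound on $k$ that tends to infinity.

The lower bounds are conditional, and the constants in the upper and lower exponents are far apart. The constants of the scheme are also too large for direct use. It would be interesting to know whether the pruning rule of Lemma 8 is effective in practice when it is applied only to mass functions that can actually reach a given part of the chain. Another open question is the exact dependence of Corollary 10 on the probability of the evidence.
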